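# ON THE SIZE OF MINIMAL DEGREE DIFFERENCE-OF-CONVEX-SOS DECOMPOSITIONS BUILT BY COMPOSITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study difference-of-convex (DC) decompositions of polynomials on $\mathbb R^n$ whose components are built from squares of affine functions by nonnegative sums and powers, nested to any depth. We show that the cost of keeping the degree minimal depends on the prime factorization of the degree. Fix an even $d\ge4$ not divisible by $3$, and let $P$ be the largest prime factor of $d/2$. We give forms of degree $d$ in $n$ variables whose smallest such decomposition of degree $d$ has size $n^{P/3+O(1)}$, although size $O(n)$ suffices in degree $d+4$. A lower bound of order $n^{(P-2)/4}$ remains when powers are replaced by arbitrary nonnegative convex nondecreasing polynomials. For almost all even $d$, nested sums and powers need superpolynomial size to decompose $x_1\cdots x_d$ in degree $d$. In the other direction, degree $(1+o(1))d$ always allows polynomial size for sparse polynomials and for products of affine matrices.

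**Key words.** Polynomial optimization, DC programming, DCSOS, disciplined convex programming, lower bounds

**AMS subject classifications.** 90C26, 68Q17

## 1. Introduction

Let $\mathbb R[x]$ be the ring of real polynomials in $x\in\mathbb R^n$. We write $g_{[j]}$ for the homogeneous part of degree $j$ of $g$, and $\hat g$ for its leading form. For an integer $r\ge2$, let $P(r)$ be its largest prime factor and $\rho(r)$ the largest ratio of two consecutive divisors. A polynomial is CSOS if it is convex and a sum of squares. A DCSOS decomposition of $f$ is an identity $f=g-h$ with $g,h$ CSOS, and its degree is $\max(\deg g,\deg h)$.

Such an identity turns the minimization of $f$ over a convex set $\mathcal D$ into the DC program
$$\min\{g(x)-h(x):x\in\mathcal D\}.$$
The DC algorithm then solves convex subproblems involving $g$. One would like $g$ to have low degree and a short description that makes its convexity evident, as in the disciplined convex programming of Grant, Boyd and Ye [6].

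Ahmadi and Hall [1] and Niu [11] proved that a polynomial of degree $d$ has a polynomial DC decomposition of the minimal degree $2\lceil d/2\rceil$. Niu also gave explicit constructions by sums and powers. For a monomial, his Algorithm 4.2 is short but can nearly double the degree. His Algorithm 4.3 has minimal degree but uses up to $4^{\lceil d/2\rceil}$ powers. This leaves open whether a better multiplication rule could have both advantages.

The lower bounds we know of restrict the nesting. Carlini, Catalisano and Geramita [4] determined how many powers of linear forms a monomial needs over $\mathbb C$. Kayal [8] proved an exponential bound for sums of powers of polynomials of bounded degree. Fatemi, Maskan, Yurtsever and Sra [5] obtained an exponential bound for DC decompositions of monomials over a fixed dictionary of atoms. These bounds do not carry over to nested expressions, since Algorithm 4.2 of [11] is short and of minimal degree whenever $d$ is a power of two.

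We answer the question for unrestricted nesting, with reuse of intermediate results. Our contributions are the following.

(i) For fixed even $d\ge4$ with $3\nmid d$, we determine the minimal degree cost of explicit forms up to a bounded additive term in the exponent: it is $n^{P(d/2)/3+O(1)}$. Other polynomial composition rules cannot lower the exponent below $(P(d/2)-2)/4$ (Theorem 4.3). Theorem 4.2 gives weaker bounds for other degrees and for slightly nonminimal decompositions.

(ii) In even degree $d\ge4$, the minimal degree cost of $x_1\cdots x_d$ by sums and powers lies between $2^{\Omega(\rho(d/2))}$ and $O(d\,2^{P(d/2)})$ (Theorems 3.3 and 4.4). Hence exponential size is unavoidable when $d/2$ is prime, and superpolynomial size is unavoidable for almost all even $d$.

(iii) A polynomial with $J$ monomials has a DCSOS decomposition of size $O(Jd)$ and degree $(1+o(1))d$. A polynomial bound also holds for matrix products (Corollary 3.4).

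The lower bounds concern components that are convex on all of $\mathbb R^n$ by the composition rule. They do not apply to $(f+M\|x\|^d)-M\|x\|^d$, where convexity comes from a Hessian estimate.

Section 2 defines the model and proves its divisibility properties. Section 3 gives the constructions. Section 4 proves the lower bounds and compares the results, and Section 5 lists what remains open.

## 2. Polynomial decompositions based on convex circuits

### 2.1. Convex circuits and power circuits

**Definition 2.1** (Convex circuit). A *convex circuit* is a finite sequence of polynomials, called *gates*. Each gate is either

- an *input*, the square of an affine function, or
- a composition $\Phi(g_1,\dots,g_m)$ of earlier gates, where the polynomial $\Phi$ is nonnegative, convex and coordinatewise nondecreasing on $\mathbb R^m_+$.

The *size* is the number of inputs plus the total number of monomials in all the $\Phi$. The *arity* is the largest number of distinct variables in one such monomial.

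**Definition 2.2** (Power circuit). A *power circuit* is a convex circuit in which each $\Phi$ is a linear form with positive coefficients or a power $z^k$, $k\ge1$.

All gates of a convex circuit are nonnegative and convex, so nonzero gates have even degree. A power circuit has arity one and its gates are CSOS. Algorithms 4.1–4.3 and formula (4.8) of [11] all produce power circuits. Size matters in practice: a gate of degree $D$ in a power circuit of size $s$ has an epigraph representation with $O(s\log D)$ second-order cone constraints [3].

A *decomposition* of $f$ by a circuit is an identity $f=g-h$ in which $g,h$ are gates. Let $S_D(f)$ be the least size of a power circuit giving a decomposition of degree at most $D$. Let $C_D(f)\le S_D(f)$ be the same quantity for convex circuits.

### 2.2. Leading forms

Convexity prevents cancellation of leading terms, and this imposes divisibility conditions.

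**Lemma 2.3.** *For a convex circuit of size $s$ and arity $b$, there is a set of at most $s$ forms, called* atoms, *with the following properties.*

1. *An atom of degree $E$ is a product of leading forms of gates, at most $b$ of them distinct, whose degrees are even proper divisors of $E$.*
2. *The leading form of a gate of degree $E>2$ is a linear combination of atoms of degree $E$.*

**Proof.** Substitute the constant gates into the polynomials $\Phi$. This increases neither size nor arity. Consider a nonconstant gate $g=\Phi(g_1,\dots,g_m)$ of degree $E$, and put $e_i=\deg g_i\ge2$. Let $\Phi_i$ be the restriction of $\Phi$ to the $i$th axis. By convexity,
$$0\le\Phi(z)\le\frac1m\sum_i\Phi_i(mz_i)\qquad(z\in\mathbb R^m_+).$$
If $\Phi_i$ is constant, then $\Phi$ is bounded in $z_i$, hence independent of $z_i$. We may therefore assume $k_i=\deg\Phi_i\ge1$ for all $i$.

Put $z_i=a_i\tau^{1/k_i}$ with generic $a_i>0$ and let $\tau\to\infty$. The inequality gives $\Phi(z)=O(\tau)$. Thus every monomial $z^\alpha$ of $\Phi$ satisfies $\sum_i\alpha_i/k_i\le1$. Monotonicity gives $0\le\Phi_i(g_i)\le g$, so $k_ie_i\le E$. Consequently
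$$\sum_i\alpha_ie_i\le E\sum_i\frac{\alpha_i}{k_i}\le E,$$
and equality throughout forces $k_ie_i=E$ whenever $\alpha_i>0$.

It follows that $\hat g$ is a linear combination of the products $\prod_i\hat g_i^{\alpha_i}$ for which equality holds. Declare those with $|\alpha|\ge2$ to be atoms. They satisfy property 1, and there is at most one for each monomial of the circuit. The products with $|\alpha|=1$ are leading forms of earlier gates of degree $E$. Property 2 follows by induction. ∎

**Proposition 2.4.** *Let $f$ be a form of even degree $d\ge4$ and put $P=P(d/2)$. Then $f$ lies in an ideal generated by at most $C_d(f)$ products $Q_1\cdots Q_P$ of forms whose degrees divide $d$.*

**Proof.** Take an optimal circuit. Let $I$ be the ideal generated by the atoms that have degree dividing $d$ and at least $P$ factors, counted with multiplicity. We show by induction on $E$ that $I$ contains every atom of degree $E$ with $2P\mid E$ and $E\mid d$.

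If some factor of the atom has degree divisible by $2P$, then that factor lies in $I$ by Lemma 2.3 and induction. Otherwise each factor has half-degree prime to $P$ and dividing $E/2$. Its degree is then at most $E/P$, so there are at least $P$ factors.

Since $f$ is a linear combination of atoms of degree $d$, it lies in $I$. Keeping only $P$ factors of each generator enlarges the ideal. ∎

### 2.3. Degrees above the minimum

For power circuits we can also allow some excess degree. Suppose that $3\le d\le D$ and that $[d,D]$ contains an even integer. Put
$$P(d,D)=\min\{P(R):d\le2R\le D\}.$$

**Proposition 2.5.** *Let $f$ be a form of degree $d$, and suppose that $k=P(d,D)-(D-d)>0$. Then $f$ lies in an ideal generated by at most $D\,S_D(f)$ powers $Q^k$, where each $Q$ is a form whose degree divides an integer in $[d,D]$.*

**Proof.** Take an optimal power circuit and write $P=P(d,D)$. Let $I$ be generated by the powers $(g_{[e]})^k$, where $g$ is a gate and $e$ divides an integer in $[d,D]$. We prove the following claim by induction along the circuit.

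*If $g$ is a gate, all prime factors of the integer $M\ge1$ are less than $P$, $Mj\ge d$ and $M\deg g\le D$, then $g_{[j]}\in I$.*

We may assume $j\le\deg g$. If $g$ were an input, we would have $d\le2M\le D$, contrary to the definition of $P$. If $g$ is a positive combination of gates, these have degree at most $\deg g$, and induction applies.

Let $g=h^m$. Then $g_{[j]}$ is a sum of products $h_{[j_1]}\cdots h_{[j_m]}$ with $\deg h\ge j_1\ge\dots\ge j_m$ and $\sum j_i=j$. For each of them,
$$d\le Mj\le Mmj_1\le Mm\deg h\le D.$$
If $m<P$, induction with $Mm$ in place of $M$ gives $h_{[j_1]}\in I$. If $m\ge P$, then $\sum_i(j_1-j_i)=mj_1-j\le D-d$, so at least $k$ of the $j_i$ equal $j_1$. Moreover $j_1$ divides $Mmj_1\in[d,D]$, so the product lies in $I$.

Applying the claim to the two components, with $M=1$ and $j=d$, gives $f\in I$. ∎

## 3. Practical DCSOS decompositions of prescribed degree

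### 3.1. Prime factor DCSOS decomposition

A product of two affine functions is a difference of two inputs:
$$\ell\ell'=\Big(\frac{\ell+\ell'}2\Big)^2-\Big(\frac{\ell-\ell'}2\Big)^2.\tag{3.1}$$
A linear combination of $T$ decomposed polynomials is decomposed by collecting terms according to sign. This adds $O(T)$ to the size and does not raise the degree. Products are handled by polarization and interpolation.

**Lemma 3.1.** *Suppose a power circuit gives decompositions $f_i=g_i-h_i$ of degree at most $E$ for $1\le i\le p$. Then $f_1\cdots f_p$ has a decomposition of degree at most $pE$ with additional size $O(p2^p)$.*

**Proof.** Put $G_A=\sum_{i\in A}g_i$ and $H_A=\sum_{i\in A}h_i$. Let $\lambda_0,\dots,\lambda_p$ be the Lagrange coefficients for which $\varphi(-1)=\sum_{\tau=0}^p\lambda_\tau\varphi(\tau)$ whenever $\deg\varphi\le p$. The polarization identity [11, Theorem 4.4] gives
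$$
\begin{aligned}
f_1\cdots f_p&=\frac1{p!}\sum_{\emptyset\ne A\subseteq\{1,\dots,p\}}(-1)^{p-|A|}(G_A-H_A)^p\\
&=\frac1{p!}\sum_{A}\sum_{\tau=0}^p(-1)^{p-|A|}\lambda_\tau\,(G_A+\tau H_A)^p .
\end{aligned}\tag{3.2}
$$
Each $A$ costs $O(p)$, and the terms are collected according to sign. ∎

A *matrix product of length $d$ and width $w$* is a polynomial $a^TL_1(x)\cdots L_d(x)a'$, where $a,a'\in\mathbb R^w$ and the $L_i$ are $w\times w$ matrices with affine entries. Monomials have width one. The $d\times d$ determinant has such a representation of length $d$ and width $O(d^2)$ [10].

---

**Algorithm 3.1** Prime Factor DCSOS Decomposition

**Input:** A matrix product $f$ of length $d$, and $R=p_1\cdots p_m\ge d/2$ with the $p_i$ prime.

**Output:** A DCSOS decomposition of $f$ of degree at most $2R$.

**Step 1:** Append identity matrices to reach length $2R$.

**Step 2:** Multiply consecutive pairs of matrices, decomposing the entries by (3.1).

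**Step 3:** For $i=1,\dots,m$, multiply consecutive groups of $p_i$ matrices, decomposing the entries by (3.2).

**Step 4:** Multiply the remaining matrix by $a^T$ and $a'$.

---

**Example 3.2.** For $x_1\cdots x_{34}$, Algorithm 4.2 of [11] gives degree $64$, and Algorithm 4.3 of [11] uses up to $4^{17}$ powers. With $R=2\cdot3\cdot3$, Algorithm 3.1 gives degree $36$. It applies (3.2) nine times with $p=2$ and four times with $p=3$.

**Theorem 3.3.** *Suppose that $3\le d\le D$ and that $[d,D]$ contains an even integer. Put $P=P(d,D)$. Every matrix product $f$ of length $d$ and width $w$ satisfies*
$$S_D(f)=O\big(D\,2^Pw^{P+1}\big),$$
*with an absolute constant.*

**Proof.** Run Algorithm 3.1 with $d\le2R\le D$ and $P(R)=P$. Step 2 costs $O(Rw^3)$ and Step 4 costs $O(w^2)$. Round $i$ of Step 3 multiplies the degree bound by $p_i$. It has $R/(p_1\cdots p_i)$ groups, and each group needs $w^{p_i+1}$ products of $p_i$ entries. By Lemma 3.1 the round costs $O(2^Pw^{P+1}R/(p_1\cdots p_{i-1}))$. These bounds decrease geometrically in $i$. ∎

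**Corollary 3.4.** *There are even integers $D(d)=(1+o(1))d$ with the following property. Matrix products of length $d$ and width $w$ satisfy $S_{D(d)}(f)=O(dw^4)$. Polynomials of degree $d$ with $J$ monomials satisfy $S_{D(d)}(f)=O(Jd)$.*

**Proof.** Let $D(d)=2R$, where $R$ is the least integer $2^a3^b\ge d/2$. The multiples of $\log_23$ are dense modulo one, so $2R/d\to1$. Apply Theorem 3.3 with $P\le3$. In the second case, apply it to each monomial. ∎

### 3.2. Powers of a single form

For $q\ge3$ and $N\ge1$, write $d=qt+j$ with $0\le j<q$, and define
$$c=\sum_{i_1,\dots,i_{q-1}=1}^Nx_{i_1\cdots i_{q-1}}\,y_{i_1}\cdots y_{i_{q-1}},\qquad F_{d,q,N}=u^jc^t.$$
This is a form of degree $d$ in the $n=N^{q-1}+N+1$ variables $x,y,u$. It is a matrix product of length $d$ and width at most $n$, since $c$ is obtained from the row of all $x$ variables by contracting one index at a time. Constants implied by $\lesssim$ and $\gtrsim$ will depend only on $d,D,q$.

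For $q=3$ we have $c=y^TXy$, and Theorem 3.3 can be improved.

**Proposition 3.5.** *Let $d\ge4$ be even with $3\nmid d$. Put $P=P(d/2)$ and $F=F_{d,3,N}$. Then $S_d(F)\lesssim n^{P/3+1}$ and $S_{d+4}(F)\lesssim n$.*

**Proof.** Put $v=Xy$, so that $c=\sum_ay_av_a$. Let $\mathcal Y=\{u,y_1,\dots,y_N\}$ and $\mathcal V=\{v_1,\dots,v_N\}$. For an even divisor $e$ of $d$, let $B_e$ consist of the forms $c^am$ of degree $e$ in which $m$ is a product of one or two members of $\mathcal Y$, or of one or two members of $\mathcal V$. Then $|B_e|=O(N^2)$ and $F\in B_d$. By (3.1), all of $B_2$ is decomposed in degree two with size $O(N^2)$.

Let $p$ be a prime with $pe\mid d$. We claim that each $c^am\in B_{pe}$ is a sum of at most $N^{2p/3}$ products of $p$ members of $B_e$. Suppose $m$ has $\lambda$ factors from $\mathcal Y$ and $\mu$ from $\mathcal V$. Then $\lambda+2\mu\equiv pe\pmod 3$. Expanding $L$ copies of $c$ gives $N^L$ terms, each with $\lambda+L$ factors from $\mathcal Y$ and $\mu+L$ from $\mathcal V$.

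- If $e\equiv1\pmod3$, then $e\ge4$. Take $L=(2p-2\lambda-\mu)/3$, so that $\mu+L=2(p-\lambda-L)$. Leave the factors from $\mathcal Y$ single and pair those from $\mathcal V$.
- If $e\equiv2\pmod3$, take $L=(2p-\lambda-2\mu)/3$, so that $\lambda+L=2(p-\mu-L)$. Leave the factors from $\mathcal V$ single and pair those from $\mathcal Y$.

In both cases $L$ is an integer with $0\le L\le2p/3$. We get exactly $p$ groups, each of degree at most $e$ and congruent to $e$ modulo $3$. Comparing total degrees shows that $L\le a$, and that the remaining $a-L$ copies of $c$ complete the groups to members of $B_e$. This proves the claim.

Apply the claim and Lemma 3.1 to each prime factor of $d/2$ in turn. This gives $S_d(F)\lesssim N^{2+2P/3}\le n^{1+P/3}$.

For the second bound, note that $F=(c^2)^ku^2$ if $d=6k+2$, and $F=(c^2)^k\,uc$ if $d=6k+4$. The forms
$$u^2,\qquad uc=\sum_a(uy_a)v_a,\qquad c^2=\sum_{a,b}(y_ay_b)v_av_b$$
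have decompositions of degree at most $6$ and size $O(N^2)$. One application of Lemma 3.1 with $p=k+1$ gives degree at most $6k+6\le d+4$. ∎

## 4. Lower bounds for DC decompositions

### 4.1. Fixed degree and many variables

The next lemma uses the rank of a coefficient matrix for two groups of variables of unequal sizes. This device is due to Limaye, Srinivasan and Tavenas [9]. A version in terms of the residues of the degrees of factors appears in Amireddy et al. [2]. Propositions 2.4 and 2.5 let us apply it at any depth.

**Lemma 4.1.** *Suppose that $F_{d,q,N}$ lies in an ideal generated by $S$ products $Q_1\cdots Q_k$ of forms whose degrees are not divisible by $q$. Then*
$$S\gtrsim n^{(k-q+1)/(2q-2)}.$$
*If the factors within each product have equal degrees, then $S\gtrsim n^{(k-q+1)/q}$.*

**Proof.** We may assume $k'=k-q+1>0$. Let $\operatorname{rk}G$ be the least number of terms in an expression $G=\sum_iA_i(u,x)B_i(y)$. This is the rank of the coefficient matrix of $G$, and it is subadditive and submultiplicative.

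Every monomial of degree $(q-1)t$ in $y$ occurs in $c^t$. Each monomial in $x$ occurs with only one of them. Hence
$$\operatorname{rk}F_{d,q,N}=\binom{N+(q-1)t-1}{(q-1)t}\gtrsim N^{(q-1)t}.\tag{4.1}$$

Write $F_{d,q,N}$ as a sum of at most $S$ products $Q_0Q_1\cdots Q_k$ of forms, each product having degree $d$. Split every factor into parts that are homogeneous separately in $u$, $x$ and $y$. Keep the products of multidegree $(j,t,(q-1)t)$. This expresses $F_{d,q,N}$ as a sum of $\lesssim S$ products $G_0G_1\cdots G_k$.

Fix one of them. Let $G_i$ have degree $a_i$ in $x$ and $b_i$ in $y$, and put $w_i=b_i-(q-1)a_i$. Counting monomials on either side gives
$$\operatorname{rk}G_i\le\min\{N^{(q-1)a_i},N^{b_i}\}=N^{b_i-\max(w_i,0)}.$$
Since $\sum_iw_i=0$, we obtain
$$\operatorname{rk}(G_0\cdots G_k)\le N^{(q-1)t-W},\qquad W=\sum_{w_i>0}w_i=\sum_{w_i<0}|w_i|.\tag{4.2}$$

At most $j\le q-1$ factors contain $u$. So at least $k'$ indices $i\ge1$ satisfy $w_i\equiv a_i+b_i=\deg Q_i\not\equiv0\pmod q$. Therefore $W\ge k'/2$.

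Now suppose that these degrees are equal, with residue $a\in\{1,\dots,q-1\}$. Each of the $k'$ numbers $w_i$ is then at least $a$ or at most $a-q$. Hence
$$k'\le\frac Wa+\frac W{q-a}\le\frac{q}{q-1}W.$$
In both cases the conclusion follows from (4.1), (4.2) and $n\le3N^{q-1}$. ∎

**Theorem 4.2.** *Suppose that $3\le d\le D$, and that $[d,D]$ contains an even integer but no multiple of $q$. Put $P=P(d,D)$. Then*
$$S_D(F_{d,q,N})\gtrsim n^{(P-(D-d)-q+1)/q}.$$
*If $D=d$, then also*
$$C_d(F_{d,q,N})\gtrsim n^{(P-q+1)/(2q-2)}.$$

**Proof.** The bounds are trivial when their exponents are not positive. No divisor of an integer in $[d,D]$ is divisible by $q$. So the first bound follows from Proposition 2.5 and the second part of Lemma 4.1. The second bound follows from Proposition 2.4 and the first part of Lemma 4.1. ∎

Taking $q=3$ and $D=d$, and using Proposition 3.5, we obtain our main result.

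**Theorem 4.3.** *Let $d\ge4$ be even with $d=3t+j$ and $j\in\{1,2\}$. Let $P$ be the largest prime factor of $d/2$. The form $F=u^j(y^TXy)^t$ in $n=N^2+N+1$ variables satisfies*
$$n^{(P-2)/3}\lesssim S_d(F)\lesssim n^{(P+3)/3},\qquad C_d(F)\gtrsim n^{(P-2)/4},\qquad S_{d+4}(F)\lesssim n,$$
*with constants depending only on $d$.*

For example, the exponent of $S_d(F)$ is at least $41$ for $d=254$ and at most $5/3$ for $d=256$.

### 4.2. Monomials

A monomial is itself a product, so Lemma 4.1 is of no help. We use Kayal's shifted partial derivatives [8], with estimates of the kind found in [7, 8]. Lemma 2.3 supplies the gap between degrees that these estimates need.

**Theorem 4.4.** *Let $d=2r\ge4$. Suppose that a convex circuit of size $s$ and arity $b$ gives a decomposition of $x_1\cdots x_d$ of degree $d$. Let $\delta<\delta'$ be divisors of $r$ such that no gate has degree $2e$ with $e\mid r$ and $\delta<e<\delta'$. Then, with $\rho=\delta'/\delta$,*
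$$s\ge2^{\rho/34-1}\rho^{-b}.$$
*In particular, this always holds with $\rho=\rho(r)$.*

**Proof.** The bound is trivial for $\rho<17$. Otherwise put
$$t=r/\delta',\qquad\kappa=\lfloor\rho/17\rfloor,\qquad k=\kappa t\le d/2,\qquad\ell=2\delta d.$$

*Step 1: expansion.* By Lemma 2.3, $f=x_1\cdots x_d$ is a linear combination of atoms of degree $d$. Call a factor *small* if its degree is at most $2\delta$, and *large* if its degree is at least $2\delta'$. Replace each large factor by a linear combination of atoms, multiply out, and repeat. All degrees encountered divide $d$, so every factor is small or large. We end with a linear combination of products $T$ of small factors. Each $T$ comes from a tree of atoms.

A tree whose root has degree $E\ge2\delta'$ has at most $E/\delta'-1$ nodes. We check this by induction.

- With no child, there is one node.
- With one child, that child has degree at most $E/2$, so there are at most $E/(2\delta')$ nodes.
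- With two or more children, of degrees $E_i$, there are at most $1+\sum_i(E_i/\delta'-1)\le E/\delta'-1$ nodes.

Thus each tree has fewer than $2t$ nodes. Since $T$ is determined by the list of atoms in its tree, there are at most $s^{2t}$ products $T$. Each has the form $\prod_{i=1}^mQ_i^{a_i}$ with $m\le2tb$ and $\deg Q_i\le2\delta$.

*Step 2: a subadditive measure.* Define
$$\mu(G)=\dim\operatorname{span}\{x^\gamma\partial^\alpha G:|\alpha|=k,\ |\gamma|\le\ell\}.$$
By the product rule, a derivative of order $k$ of $T$ is a sum of terms $H\prod_iQ_i^{a_i-\nu_i}$, where $0\le\nu_i\le a_i$, $\sum_i\nu_i\le k$ and $\deg H\le2\delta k$. Therefore
$$\mu(T)\le\binom{k+2tb}{2tb}\binom{d+\ell+2\delta k}{d}.$$
The first factor is at most $(\mathrm e(\kappa+1))^{2tb}\le\rho^{2tb}$. The second is at most $(1+2\delta k/\ell)^d\binom{d+\ell}d$. Hence
$$\mu(T)\le\rho^{2tb}\,\mathrm e^k\binom{d+\ell}d.\tag{4.3}$$

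For $f$, consider the monomials $x^\gamma\prod_{i\notin A}x_i$, where $|A|=k$, $|\gamma|\le\ell$ and $\gamma$ vanishes on $A$. They are distinct, so
$$\mu(f)\ge\binom dk\binom{d-k+\ell}{d-k}=\binom dk\binom{d+\ell}d\prod_{i=0}^{k-1}\frac{d-i}{d+\ell-i}\ge\Big(\frac d{6\delta k}\Big)^k\binom{d+\ell}d.\tag{4.4}$$
The last step uses $d-i\ge d/2$ and $d+\ell\le3\delta d$.

*Step 3: comparison.* Since $d/\delta=2\rho t$ and $17>6\mathrm e$, subadditivity with (4.3) and (4.4) gives
$$s^{2t}\rho^{2tb}\ge\Big(\frac{\rho}{3\mathrm e\kappa}\Big)^{\kappa t}\ge2^{\kappa t}.$$
Taking roots of order $2t$ proves the theorem. ∎

**Remark 4.5.** Call a circuit *layered* if the positive degrees of its gates are totally ordered by divisibility. In a layered circuit as in Theorem 4.4, the half-degrees up to $r$ form a divisor chain from $1$ to $r$. One of its ratios is a multiple of $P(r)$, so the theorem applies with some $\rho\ge P(r)$. Algorithm 3.1 with $R=r$ produces a layered circuit for $x_1\cdots x_d$. Its exponential dependence on $P(r)$ is therefore necessary among layered circuits of bounded arity.

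### 4.3. Comparisons of DCSOS decompositions

The difficult degrees are the typical ones. Below, "almost all" means outside a set of density zero.

**Corollary 4.6.** *Fix $A>0$ and $b\ge1$.*

1. *For almost all even $d$, every convex circuit of arity at most $b$ that decomposes $x_1\cdots x_d$ in degree $d$ has size at least $2^{(\log d)^A}$.*
2. *For almost all $d$ there is a $q$ such that $S_D(F_{d,q,N})\gtrsim n^{(\log d)^A}$, where $D=d+\lfloor(\log d)^A\rfloor$.*

**Proof.** Saias [12] proved that, for $2\le T\le Z$, the number of $r\le Z$ with $\rho(r)\le T$ is $O(Z\log T/\log Z)$. Take $T=(\log Z)^{A+1}$ and apply Theorem 4.4. This proves part 1.

For part 2, let $Z\le d\le2Z$, $L=\lceil(\log2Z)^A\rceil$ and $q=L^2$. The interval $[d,d+L]$ contains a multiple of $q$ for only $O(Z/L)$ values of $d$. The number of $R\le2Z$ with $P(R)\le T$ is $O(Z^{1-1/(2\log T)})$ for $2\le T\le Z$ [13, Chapter III.5, Theorem 1]. Taking $T=3L^3$, we see that $P(d,d+L)\le3L^3$ for only $o(Z)$ values of $d$.

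For all other $d$, Theorem 4.2 in degree $d+L$ gives an exponent of at least $(3L^3-L-L^2)/L^2\ge L$. Finally, $S_D\ge S_{d+L}$. ∎

Table 4.1 collects the results for a monomial.

**Table 4.1.** Decompositions of $x_1\cdots x_d$ by power circuits, for even $d\ge4$.

| Method | Degree | Size |
|---|---|---|
| Algorithm 4.2 of [11] | $2^{\lceil\log_2d\rceil}$ | $O(d)$ |
| Algorithm 4.3 of [11] | $d$ | up to $4^{d/2}$ powers |
| Algorithm 3.1, $R=2^a3^b$ | $(1+o(1))d$ | $O(d)$ |
| Algorithm 3.1, $R=d/2$ | $d$ | $O(d\,2^{P(d/2)})$ |
| Any layered power circuit | $d$ | at least $2^{\Omega(P(d/2))}$ |
| Any power circuit | $d$ | at least $2^{\Omega(\rho(d/2))}$ |

## 5. Conclusion and Perspectives

For decompositions built by convex composition, minimal degree and small size are in general incompatible, and the loss depends on the prime factors of the degree. For power circuits and almost all $d$, even a polylogarithmic excess in the degree does not remove the loss in the worst case. An excess $o(d)$ does remove it for sparse polynomials and matrix products. For these classes, one should therefore round the degree up to a nearby even integer with small prime factors before decomposing.

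Three gaps remain.

- We do not know whether $\rho(d/2)$ can be replaced by $P(d/2)$ in Theorem 4.4 for circuits that are not layered.
- For matrix products in even minimal degree $d$, Theorems 3.3 and 4.2 place the worst-case exponent of the width between $P(d/2)/q-1$ and $P(d/2)+1$, where $q$ is the least positive integer not dividing $d$. We have not removed the factor $q$.
- The least excess degree that permits polynomial size power circuits for matrix products is $o(d)$, and for almost all $d$ it exceeds any fixed power of $\log d$. Its true order is open.
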